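# A Short Proof of the Face and Dimension Theorems for the Quadratic Linear Ordering Polytope

Claude

*Autonomous unpublished manuscript*

Buchheim, Wiegele, and Zheng showed that a linearized quadratic form of the 3-dicycle constraints defines the quadratic linear ordering polytope as a face of a Boolean quadric polytope, and that these constraints are a minimal equation system for it. We give a short, self-contained proof of both results. The first follows from one polynomial identity. For the second, which takes up most of the original proof, we eliminate one variable per equation and then exchange two neighbors in an ordering. No case distinction, calculation of coefficients, or counting argument is needed.

*Key words:* linear ordering; quadratic optimization; cut polytope; affine hull

## 1. Introduction

A linear ordering of $\{1,\dots,n\}$ can be encoded by binary variables $x_{ij}$, $i<j$, where $x_{ij}=1$ means that $i$ precedes $j$. The quadratic linear ordering problem asks for an ordering that maximizes a quadratic function of these variables. Giving each product of two variables its own coordinate leads to a polytope $\mathrm{QLO}(n)$. It lies in the Boolean quadric polytope $P_n$, which arises in the same way from arbitrary binary vectors and is isomorphic to a cut polytope (De Simone 1990).

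Transitivity can be expressed by one quadratic equation for each triple of elements. Lewis et al. (2009) used these equations to build penalty functions. Buchheim et al. (2010) proved that their linearizations define $\mathrm{QLO}(n)$ as a face of $P_n$ and form a minimal equation system for it, which determines its dimension. Later, Hungerländer and Rendl (2013) studied semidefinite relaxations of the problem, Maksimenko (2014) showed that every Boolean quadric polytope is in turn isomorphic to a face of some $\mathrm{QLO}(n)$, and Mallach (2024) analyzed the equation system further and identified facet-inducing odd-cycle inequalities.

The difficult step for Buchheim et al. is to show that no equation is missing. This can also be deduced from a basis theorem of Varchenko and Gel'fand (1987) for functions on the chambers of a hyperplane arrangement, which Dorpalen-Barry (2023) reproved by rewriting and counting monomials.

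In this paper, we settle this step directly. The equations allow us to remove all products $x_{ij}x_{ik}$ with a common first index. If $i$ is the smallest index that remains, then whatever multiplies $x_{ij}$ does not depend on the position of $i$. We can therefore move $i$ next to $j$ and isolate that multiplier by exchanging the two.

The ingredients have earlier sources. Exchanging neighbors is the usual way to find the dimension of the linear ordering polytope; see Grötschel et al. (1985). Taking the jump of a function across a wall is familiar from deletion-restriction arguments for arrangements. Monomials of the kind we keep, and the idea of removing one element at a time, occur in the work of Arnol'd (1969) on braid groups. Our contribution is the short proof, and none of the statements below is claimed as new.

In §2, we prove all polyhedral results of Buchheim et al. (2010) without using any external result. In §3, we compare the proof with the two earlier routes.

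## 2. Polyhedral Results

Let $n\ge 2$ and $m=\binom n2$. For $\pi\in S_n$, define $\chi(\pi)\in\{0,1\}^m$ by setting $\chi(\pi)_{ij}=1$, for $i<j$, exactly if $\pi(i)<\pi(j)$. For $x\in\{0,1\}^m$, let $\hat x=(x,y)$ be the vector with the $\binom m2$ additional coordinates
$$y_{ijkl}=x_{ij}x_{kl},$$
where $i<j$, $k<l$, and $(i,j)$ is lexicographically smaller than $(k,l)$. The two polytopes are
$$P_n=\mathrm{conv}\{\hat x\mid x\in\{0,1\}^m\},\qquad \mathrm{QLO}(n)=\mathrm{conv}\{\hat x\mid x=\chi(\pi),\ \pi\in S_n\}.$$
For $i<j<k$, consider the linear function
$$q_{ijk}=x_{ik}-y_{ijik}-y_{ikjk}+y_{ijjk}.$$

**Lemma 1.** *Let $x\in\{0,1\}^m$. Then $q_{ijk}(\hat x)\ge0$ for all $i<j<k$. Equality holds for all triples if and only if $x=\chi(\pi)$ for some $\pi\in S_n$.*

**Proof.** View $x$ as a tournament that has, for $i<j$, the arc $i\to j$ if $x_{ij}=1$ and the arc $j\to i$ otherwise. Expanding the right-hand side shows that
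$$q_{ijk}(\hat x)=x_{ij}x_{jk}(1-x_{ik})+(1-x_{ij})(1-x_{jk})x_{ik}.\tag{1}$$
This is the number of directed triangles on $\{i,j,k\}$. A tournament has no directed triangle exactly if $u\to v\to w$ always implies $u\to w$, i.e., if it is a linear ordering. □

Call a real polynomial in the variables $x_{ij}$ *reduced* if none of its monomials has two factors with the same first index. In particular, no variable is squared. The value of a polynomial at an ordering $\pi$ is its value at $\chi(\pi)$.

**Lemma 2.** *Every nonzero reduced polynomial $f$ has a nonzero value at some ordering.*

**Proof.** We use induction on the degree; the claim is clear for constants. Among the variables occurring in $f$, choose $x_{ij}$ with $i$ as small as possible, and write
$$f=x_{ij}\,g+h,$$
where $x_{ij}$ occurs in neither $g$ nor $h$. Then $g$ is nonzero, reduced, and of smaller degree than $f$, so it has a value $c\neq0$ at some ordering.

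No variable of $g$ has first index $i$, because $f$ is reduced. None has second index $i$, because $i$ is minimal. Hence $g$ keeps the value $c$ when we take $i$ out of this ordering and reinsert it directly behind $j$. Now exchange the neighbors $j$ and $i$. This raises $x_{ij}$ from $0$ to $1$ and changes no other variable, so it changes the value of $f$ by $c$. Thus $f$ is nonzero before or after the exchange. □

**Theorem 1.** *The equations $q_{ijk}=0$, $i<j<k$, are a minimal equation system for $\mathrm{QLO}(n)$: they are valid and linearly independent, and every valid equation is a linear combination of them. Consequently,*
$$\dim\mathrm{QLO}(n)=\binom n2+\binom{\binom n2}{2}-\binom n3.$$

**Proof.** The equations are valid by Lemma 1. They are independent because $y_{ijik}$ occurs in $q_{ijk}$ and in none of the others.

Let $\ell(x,y)$ be an affine function that vanishes on $\mathrm{QLO}(n)$. After adding multiples of the $q_{ijk}$, we may assume that $\ell$ contains no variable $y_{ijik}$. Substituting $x_{ij}x_{kl}$ for each $y_{ijkl}$ then turns $\ell$ into a reduced polynomial that vanishes at all orderings. This polynomial is zero by Lemma 2. It has the same coefficients as $\ell$, since distinct coordinates become distinct nonconstant monomials. Hence $\ell=0$.

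The affine hull of $\mathrm{QLO}(n)$ is thus given by $\binom n3$ independent equations in $m+\binom m2$ variables. □

**Theorem 2.** *Each equation $q_{ijk}=0$ induces a face of $P_n$, and*
$$\mathrm{QLO}(n)=\{p\in P_n\mid q_{ijk}(p)=0\text{ for all }i<j<k\}.\tag{2}$$
*In particular, $\mathrm{QLO}(n)$ is a face of $P_n$, and it is isomorphic to a face of the cut polytope of the complete graph on $\binom n2+1$ nodes.*

**Proof.** By Lemma 1, each inequality $q_{ijk}\ge0$ is valid for $P_n$ and hence induces a face. The right-hand side of (2) is the intersection of these faces. It is therefore a face itself, and so it is the convex hull of the vectors $\hat x$ that it contains. By Lemma 1, these are the vectors with $x=\chi(\pi)$, $\pi\in S_n$. This proves (2).

For the last claim, we recall the map of De Simone (1990). Take the complete graph whose nodes are the $m$ pairs $ij$ and an extra node $0$, and set
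$$z_{0,ij}=x_{ij},\qquad z_{ij,kl}=x_{ij}+x_{kl}-2y_{ijkl}.$$
This linear map is invertible and sends $\hat x$ to the incidence vector of the cut with shore $\{ij\mid x_{ij}=1\}$. Every cut has a shore not containing $0$, so the image of $P_n$ is the cut polytope. □

Theorems 1 and 2 contain Lemmas 1 and 2 and Theorems 1 and 2 of Buchheim et al. (2010). In particular, their characterization of the integer vectors in $\mathrm{QLO}(n)$ is (2) for integer $p$.

## 3. Comparison with Earlier Proofs

### 3.1. Comparing Coefficients

The original proof of the face property is already short, and our gain there is modest. Identity (1) replaces three separate checks: that orderings satisfy the equations, that the equations force transitivity, and that $q_{ijk}$ is nonnegative.

The main gain concerns the equation system. Buchheim et al. (2010) start from an arbitrary valid equation and derive three families of identities among its coefficients. To do so, they evaluate it on a four-parameter family of permutations, obtained by shifting two elements of a fixed ordering. The second family of identities is proved in three cases, each by induction, and the third needs a further induction and a symmetric argument.

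Eliminating the variables $y_{ijik}$ first makes all these identities unnecessary. Lemma 2 treats linear terms, products of disjoint pairs, and products of overlapping pairs alike. Since Theorem 1 needs it only up to degree two, the exchange step is applied at most twice.

### 3.2. Rewriting and Counting

Orderings are the chambers of the braid arrangement, which consists of the hyperplanes $t_i=t_j$ in $\mathbf R^n$. In this language, the $x_{ij}$ are the Heaviside functions of Varchenko and Gel'fand (1987), and the right-hand side of (1) is one of their circuit relations, up to sign. For a suitable order of the hyperplanes, their basis theorem says that the reduced monomials form a basis of the space of functions on $S_n$. Lemma 2 is the independence half of this statement.

The proof of Dorpalen-Barry (2023) covers all central real arrangements and their cones. Specialized to orderings, it still has three steps. First, every function on $S_n$ is written as a polynomial. Second, polynomials of arbitrary degree are rewritten in reduced form, with a monomial order to guarantee termination. Third, the reduced monomials are counted: there are $n!$ of them, so they are independent because they span. Even to obtain independence up to degree two, this route has to work in the whole $n!$-dimensional function space.

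The proof of Lemma 2 uses none of these steps. It obtains independence directly, and in its application to $\mathrm{QLO}(n)$ it involves only polynomials of degree at most two.
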